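\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\newcommand{\br}[1]{\big\langle #1\big\rangle}

\title{Brenier's theorem without conservation of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-conservative optimal transport, mass sent from $x$ to $y$ is multiplied by a factor $m(x,y)$, and only the shape of the delivered measure is prescribed. We prove a Brenier theorem in this setting. For every positive Lipschitz factor, every continuous positive source density on a convex body, and every compactly supported target, exactly one gradient of a convex function delivers a multiple of the target. This map depends H\"older continuously on the target and is smooth for smooth positive data on convex domains. Uniqueness and stability extend to costs satisfying the weak Ma--Trudinger--Wang condition. Uniqueness for all absolutely continuous sources, as in the classical theorem, holds for a $C^2$ factor only if it is Gaussian up to separable factors. We also answer the regularity question of Kov\'a\v{c}ov\'a, Menz and Patel for losses under the quadratic cost: any loss of mass, however small, makes the cost-minimizing maps discontinuous for some smooth positive target.
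\end{abstract}

\section{Introduction}

Much of modern optimal transport rests on two theorems. Brenier~\cite{Bre91} and McCann~\cite{McC95} showed that exactly one gradient of a convex function pushes an absolutely continuous measure $\mu$ onto a given measure $\nu$, and that this map minimizes the quadratic cost. Caffarelli~\cite{Caf92} showed that the map is smooth for smooth positive densities on convex domains. We refer to~\cite{Vil09} for background.

Both theorems assume that all of the mass arrives. Kov\'a\v{c}ov\'a, Menz and Patel~\cite{KMP25} removed this assumption by means of a mass-change factor $m(x,y)$. Their set $\Gamma_m(\mu,\nu)$ consists of the probability measures $\pi$ on $\X\times\Y$ with
\[
(\mathrm{Proj}_1)_\sharp\pi=\mu\qquad\text{and}\qquad(\mathrm{Proj}_2)_\sharp(m\pi)=Z\nu ,
\]
where the \emph{yield} $Z=\int m\,d\pi$ is not prescribed. They studied the problem
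\begin{equation}\tag{KP}\label{KP}
\inf_{\pi\in\Gamma_m(\mu,\nu)}\int c(x,y)\,\pi(dx,dy).
\end{equation}
They obtained optimal maps for certain radial factors close to $1$ and for $m=1-\frac k2|x-y|^2$, and left the regularity of these maps open. This raises the question of what remains of the theorems of Brenier and Caffarelli for a general $m$.

The classical Brenier map can be defined by minimizing the cost or by asking for a convex potential. Once mass changes, the two definitions separate. We show that Caffarelli's theorem fails for the first under every loss of mass. For the second, both theorems survive, with no smallness or structural assumption on $m$. If $\mu$ and $\nu$ have densities $f$ and $g$, the second definition is the weak form of the eigenvalue problem
\begin{equation}\label{eq:MA}
Z\,g(\nabla u)\det D^2u=m(x,\nabla u)\,f(x),\qquad\nabla u(\X)\subset\Y .
\end{equation}
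We allow $\nu$ to be an arbitrary measure.

The main difficulty is uniqueness. Two solutions may differ by a flow of mass that is amplified from nothing along infinitely many gaining loops and then absorbed along losing ones. Such flows do occur, for smooth nonnegative source densities and for factors arbitrarily close to $1$. A proof of uniqueness must therefore use quantitative information on the source. Ours combines a barrier, adapted to the convex potentials, with a Moser iteration for their difference. The results of the article are the following.
\begin{itemize}
\item \emph{Discontinuity of the optimal maps} of \eqref{KP} for the quadratic cost and every nontrivial loss of mass (see Section~\ref{sec:loss}).
\item A \emph{non-conservative Brenier theorem}, giving existence, uniqueness and H\"older stability for all positive Lipschitz $m$ and all targets. It covers the quadratic cost and the Ma--Trudinger--Wang costs (see Theorem~\ref{thm:main} and Sections~\ref{sec:problem}--\ref{sec:unique}).
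\item \emph{Smoothness} of the non-conservative Brenier map (see Section~\ref{sec:reg}).
\item A \emph{classification} of the factors for which uniqueness holds for every absolutely continuous source, and an example showing that H\"older continuity of $m$ is not enough (see Section~\ref{sec:fail}).
\item A comparison with earlier work (see Section~\ref{sec:lit}).
\end{itemize}
We do not know whether the Ma--Trudinger--Wang condition is needed for uniqueness, and we do not claim that our stability exponent is optimal.

Throughout, $n\ge2$, the sets $\X,\Y\subset\R^n$ are compact, and $m:\X\times\Y\to(0,\infty)$ is continuous.

\section{Motivating example: Loss of mass destroys regularity}\label{sec:loss}

We first show that the minimizers of \eqref{KP} do not inherit the regularity of the Brenier map. We call $m$ a \emph{loss} if $m\le1$ and $m(y,y)=1$ for all $y$.

\begin{theorem}[Rigidity of Caffarelli's theorem]\label{thm:loss}
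Let $\X=\Y$ be a convex body, let $\mu$ be uniform on $\X$, and let $c(x,y)=\frac12|x-y|^2$. Assume that for every $\nu$ with a positive density in $C^\infty(\X)$, problem \eqref{KP} has an optimal map that is continuous in the interior of $\X$. Then $m(\cdot,\bar y)$ is convex on $P\cap\X$ for every interior point $\bar y$ and every hyperplane $P$ through $\bar y$. In particular, if $m$ is a loss, then $m\equiv1$.
\end{theorem}

For $m\equiv1$ the assumption holds by~\cite{Caf92}, so the theorem decides the question for all losses. It applies to the factors $e^{-k|x-y|}$ and $1-\frac k2|x-y|^2$ of~\cite{KMP25}, however small $k>0$ is.

We use the duality theory of~\cite[Sections 3.2 and 3.3]{KMP25}. It provides continuous functions $\varphi,\psi$ with $\int\psi\,d\nu=0$, $\int\varphi\,d\mu=\min\eqref{KP}$, and
\begin{equation}\label{eq:dual}
\varphi(x)=\min_y\big(c(x,y)-m(x,y)\psi(y)\big),\qquad
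\psi(y)=\min_x\frac{c(x,y)-\varphi(x)}{m(x,y)} .
\end{equation}
Every optimal plan is supported in the contact set $\{\varphi+m\psi=c\}$. The idea of testing regularity against targets close to two atoms is due to Loeper~\cite{Loe09}.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $e$ be a unit normal of $P$ and put $y_\pm=\bar y\pm\delta e$ for small $\delta>0$. Let $\pi$ be the plan that sends each point to the nearer of $y_\pm$. Then $\pi\in\Gamma_m(\mu,\nu)$ for a measure $\nu$ with two atoms at $y_\pm$. It is the only optimal plan, because it minimizes the cost pointwise.

Choose measures $\nu_j\to\nu$ with smooth positive densities, continuous optimal maps $T_j$, and potentials $(\varphi_j,\psi_j)$. Each of $\varphi_j,\psi_j$ is nonnegative somewhere. By \eqref{eq:dual} they are uniformly bounded above, hence uniformly bounded below, hence equicontinuous. Along a subsequence they converge uniformly to a pair $(\varphi,\psi)$ with $\varphi+m\psi\le c$ and $\int\psi\,d\nu=0$, and the plans converge to some $\pi'\in\Gamma_m(\mu,\nu)$ supported in the contact set. Since $\int c\,d\pi'=\int\varphi\,d\mu\le\int c\,d\pi$, we have $\pi'=\pi$.

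Fix $x\in P$ in the interior of $\X$. Both pairs $(x,y_\pm)$ lie in $\supp\pi$, so $m(x,y_+)\psi(y_+)=m(x,y_-)\psi(y_-)$. Together with $\int\psi\,d\nu=0$ this gives $\psi(y_\pm)=0$. Therefore $\varphi=\min_\pm c(\cdot,y_\pm)$, and
\begin{equation}\label{eq:neg}
m(y,y)\psi(y)\le-\varphi(y)<0\qquad\text{for }y\ne y_\pm .
\end{equation}
By convergence of the plans there are points $x_j^\pm\to x$ with $T_j(x_j^\pm)\to y_\pm$. As $T_j$ is continuous, for large $j$ the segment $[x_j^-,x_j^+]$ contains a point $x_j$ with $|T_j(x_j)-y_+|=\delta$, and $(x_j,T_j(x_j))$ is a contact point of $(\varphi_j,\psi_j)$. In the limit we obtain a contact point $(x,y)$ with $|y-y_+|=\delta$. By \eqref{eq:neg},
\[
m(x',y)\ge\frac{\varphi(x')-c(x',y)}{|\psi(y)|}\qquad\text{for all }x'\in\X,
\]
with equality at $x'=x$. On $P$ the numerator equals $c(x',y_+)-c(x',y)$, which is affine in $x'$. Hence $m(x,y)\le(1-t)m(x_0,y)+t\,m(x_1,y)$ whenever $x=(1-t)x_0+tx_1$ with $x_0,x_1\in P\cap\X$ and $t\in[0,1]$. Letting $\delta\to0$ proves the convexity of $m(\cdot,\bar y)$.

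If $m$ is a loss, this convex function attains its maximum at the relative interior point $\bar y$, so it equals $1$ on $P\cap\X$. The hyperplanes through $\bar y$ cover $\X$.
\end{proof}

\section{Monotone non-conservative transport}\label{sec:main}

This section develops the theory of convex potentials for the constraint $\Gamma_m(\mu,\nu)$. Section~\ref{sec:problem} states the main theorem and proves existence. Section~\ref{sec:energy} contains the central estimates, and Section~\ref{sec:unique} derives uniqueness and stability from them. Regularity and counterexamples follow in Sections~\ref{sec:reg} and~\ref{sec:fail}.

\subsection{The non-conservative Brenier problem}\label{sec:problem}

We work with the surplus $b=-c$. Terms depending only on $x$ or only on $y$ play no role, so the quadratic cost corresponds to $b(x,y)=x\cdot y$.

\begin{assumption}\label{asu}
The factor $m$ is Lipschitz, $\mu=f\,dx$ with $f$ continuous and positive on $\X$, and one of the following holds.
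\begin{itemize}
\item[G1] \emph{Quadratic cost:} $b(x,y)=x\cdot y$, and $\X$ is the closure of a bounded domain that is star-shaped with respect to every point of some ball. For instance, $\X$ may be any convex body.
\item[G2] \emph{Ma--Trudinger--Wang cost}~\cite{MTW05}: $b$ is smooth near $\X\times\Y$ and $\det D^2_{xy}b\ne0$. The maps $\nabla_xb(x,\cdot)$ and $\nabla_yb(\cdot,y)$ send $\Y$ and $\X$ injectively onto convex bodies. The matrix $\mathsf A$ defined by $\mathsf A(x,\nabla_xb(x,y))=D^2_{xx}b(x,y)$ satisfies
\[
\mathfrak S(e,\theta):=\sum_{i,j,k,l}\partial_{p_k}\partial_{p_l}\mathsf A_{ij}(x,p)\,e_ie_j\theta_k\theta_l\ge0\qquad\text{whenever }e\cdot\theta=0 .
\]
\end{itemize}
\end{assumption}

Constants $C$, and the constants implied by $\lesssim$ and $\asymp$, depend only on $\X,\Y,b,f,m$ unless indicated otherwise. In both cases $\X$ is the closure of a Lipschitz domain, and
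\begin{equation}\label{eq:twist}
|\nabla_xb(x,y')-\nabla_xb(x,y)|\asymp|y'-y| .
\end{equation}

For $v\in C(\Y)$, the function $u(x)=\max_{y\in\Y}(b(x,y)-v(y))$ is Lipschitz. At an interior point where $u$ is differentiable, every maximizer solves $\nabla_xb(x,y)=\nabla u(x)$. So the maximizer is unique for a.e.\ $x$, and we denote it by $T_v(x)$. We call such maps \emph{monotone}. Under G1 they are the gradients of convex functions on $\R^n$ that map almost all of $\X$ into $\Y$. Replacing $v$ by $\max_{x\in\X}(b(x,\cdot)-u(x))$ changes neither $u$ on $\X$ nor $T_v$. We then call $(u,v)$ a \emph{conjugate pair}. Both of its members are $C$-Lipschitz.

\begin{definition}[Brenier problem in non-conservative transport]
Given $\mu\in\mathcal P(\X)$ and $\nu\in\mathcal P(\Y)$, find a monotone map $T$ and a number $Z>0$ such that
\begin{equation}\tag{BP}\label{BP}
T_\sharp\big(m(\cdot,T(\cdot))\,\mu\big)=Z\nu .
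\end{equation}
\end{definition}

Equivalently, one seeks a plan in $\Gamma_m(\mu,\nu)$ that is a classical optimal plan between its own marginals. One must decide how much to dispatch to each destination, so that the cheapest way of dispatching it delivers the required proportions.

\begin{theorem}[Non-conservative Brenier theorem]\label{thm:main}
Let Assumption~\ref{asu} hold. For every $\nu\in\mathcal P(\Y)$, problem \eqref{BP} has exactly one solution $(T,Z)$, up to null sets, and its potential $u$ is unique up to a constant. For every $0<\alpha<\frac1{n+2}$, the solutions for any two targets $\nu_0,\nu_1\in\mathcal P(\Y)$ satisfy
\begin{equation}\label{eq:stab}
|Z_0-Z_1|+\osc_{\X}(u_0-u_1)+\|T_0-T_1\|_{L^2(\mu)}^2\le C_\alpha\,W_1(\nu_0,\nu_1)^\alpha ,
\end{equation}
where $W_1$ is the $1$-Wasserstein distance.
\end{theorem}

Existence follows from a routine fixed point argument. The content of the theorem is \eqref{eq:stab}, which includes uniqueness.

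\begin{proof}[Proof of existence]
Let $K=\{h\in L^2(\mu):\min m\le h\le\max m\}$. For $h\in K$, the classical theory~\cite{Bre91,GM96}, \cite[Chapter 10]{Vil09} gives a unique monotone map $T^h$ that pushes $h\mu$ to $(\int h\,d\mu)\,\nu$. Put $\Psi(h)=m(\cdot,T^h)\in K$.

Suppose that $h_j\rightharpoonup h$. Along a subsequence, normalized conjugate potentials $v_j$ of $T^{h_j}$ converge uniformly to some $v$. Then $T^{h_j}\to T_v$ a.e., and passing to the limit in the constraint shows that $T_v=T^h$. Hence $\Psi(h_j)\to\Psi(h)$ in norm. So $\Psi$ is continuous and has compact image. Schauder's theorem gives a fixed point $h$, and $T^h$ solves \eqref{BP}.
\end{proof}

\begin{example}[Maximal yield]\label{ex:yield}
In the rebalancing problem of~\cite{KMP25} the cost in \eqref{KP} is the lost mass $1-m$. Let $(T,Z)$ solve \eqref{BP} for the surplus $b=\log m$. Then $m(x,y)e^{-v(y)}\le e^{u(x)}$, and for a.e.\ $x$ equality holds only at $y=T(x)$. For $\pi\in\Gamma_m(\mu,\nu)$ we get
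\[
\int m\,d\pi\int e^{-v}d\nu\le\int e^ud\mu=Z\int e^{-v}d\nu .
\]
So $T$ induces the unique minimizer of \eqref{KP}. Thus \eqref{BP} contains the rebalancing problem as the case in which the surplus and the factor are tied together.
\end{example}

\begin{example}[Reflectors that absorb light]\label{ex:mirror}
A point source emits light into a closed spherical cap, and a convex mirror $\{e^{-u(x)}x\}$ must redirect it into a disjoint closed cap. The ray map is monotone for $b=\log(1-x\cdot y)$, see~\cite{Wan04}. A real mirror reflects a fraction of the energy that depends on the angle of incidence, so $m$ is a function of $x\cdot y$.

In stereographic coordinates the caps become disjoint discs, and the surplus is equivalent to $\log|x-y|$. Its gradient maps are inversions, which send these discs to discs, and $\mathsf A=|p|^2I-2p\otimes p$. Hence G2 holds. For a continuous positive intensity and a positive Lipschitz reflectivity, every far-field pattern is therefore produced, up to overall brightness, by exactly one such mirror up to dilation.
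\end{example}

\subsection{The barrier and the energy estimates}\label{sec:energy}

For a function $F$ of $y$, and possibly of other variables, we write $F'$ for its value at $y'$ and $\Delta F=F'-F$, with the other variables frozen. We put $p=\nabla_xb(x,y)$, and $\mathbf n$ is the outer normal of $\X$.

The next lemma gives a direction $\Theta$ in which to perturb a potential $v$. For a discrete target, the perturbation makes each cell $T_v^{-1}(y)$ gain mass in proportion to a weighted perimeter and lose mass at most in proportion to its volume.

\begin{lemma}[Barrier]\label{lem:barrier}
Let $(u,v)$ be a conjugate pair. There are $\Theta,\gamma:\Y\to\R$ and $\xi:\X\times\Y\to\R^n$ such that $\Theta$, $\gamma$ and each $\xi(\cdot,y)$ are bounded by $C$ and $C$-Lipschitz, $\xi(\cdot,y)\cdot\mathbf n\le0$ a.e.\ on $\partial\X$, and for all $x,y,y'$
\begin{equation}\label{eq:barrier}
\Delta\Theta\ge\xi(x,y)\cdot\Delta p+|\Delta y|^2+\gamma(y)R-CR^2,\qquad R:=\Delta(b-v).
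\end{equation}
\end{lemma}

\begin{proof}
Under G1, let $x_*$ be the center of the ball. Choose $\Lambda$ so large that $x_*+2y/\Lambda$ lies in the ball for all $y\in\Y$. Put
\[
\Theta=|y|^2+\Lambda(x_*\cdot y-v+\min v),\qquad\xi=2y+\Lambda(x_*-x),\qquad\gamma=\Lambda .
\]
The vector $\xi$ points from $x$ to a point of the ball, so $\xi\cdot\mathbf n\le0$. Moreover, $\Delta\Theta=\xi\cdot\Delta y+|\Delta y|^2+\Lambda R$. The case G2 is treated in Appendix~\ref{app}.
\end{proof}

Now fix two conjugate pairs $(u_0,v_0)$ and $(u_1,v_1)$. We normalize them so that $\omega:=v_1-v_0$ has minimum $0$. For $s\in[0,1]$ set
\[
v_s=v_0+s\omega,\qquad T_s=T_{v_s},\qquad\omega_s=\omega\circ T_s,\qquad M_s=(T_s)_\sharp\big(m(\cdot,T_s)\mu\big).
\]
Let $\Theta,\gamma,\xi,R$ be given by Lemma~\ref{lem:barrier} for $v_0$. Let $L$ be the Lipschitz constant of $\log m$, and put $\lambda=1+L^2$ and $\kappa=\frac n{n-1}$.

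\begin{proposition}[Energy estimates]\label{prop:energy}
There is a constant $t_0\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] For $t\ge t_0$ and $\zeta=e^{\lambda\Theta-t\omega}$,
\[
\frac1C\int_0^1\|e^{-t\omega_s}\|_{L^\kappa(\X)}\,ds\le t\int\zeta\,d(M_1-M_0)+C\int_0^1\|e^{-t\omega_s}\|_{L^1(\X)}\,ds .
\]
\item[(ii)] For $\tau>0$,
\[
\left(\int_0^1\iint_{\X\times\X}\Big|\log\frac{\omega_s(x)+\tau}{\omega_s(x')+\tau}\Big|\,dx\,dx'\,ds\right)^2\le C+C\left|\int\frac{d(M_1-M_0)}{\omega+\tau}\right| .
\]
\end{enumerate}
\end{proposition}

The idea is to differentiate $M_s$ in $s$. This produces a Dirichlet form, together with a drift term that comes from the dependence of $m$ on $y$. The drift is not small relative to the form, because the Hessians of the potentials are only measures. The weight $e^{\lambda\Theta}$ supplies the coercivity that absorbs it.

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
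\emph{Step 1: Smoothing.} For $\eta>0$ choose finite sets $\Y_\eta\subset\Y$ such that, as $\eta\to0$, they converge to $\Y$ in the Hausdorff distance and $\eta\,\#\Y_\eta\to0$. Let $\rho=\rho_{s,x}$ be the probability vector on $\Y_\eta$ proportional to $\exp((b(x,y)-v_s(y))/\eta)$. Then $\rho_{s,x}\to\delta_{T_s(x)}$ whenever the maximizer $T_s(x)$ is unique. For functions $F(x,y)$ and $\Xi(s,x,y,y')$ define
\[
\overline F(s,x)=\sum_yF\rho,\qquad\br{\Xi}=\frac1\eta\int_0^1\!\int_\X\sum_{y,y'}\Xi\,\rho\rho'\,d\mu\,ds .
\]
Exchanging $y$ and $y'$ gives
\begin{equation}\label{eq:sym}
\br{F\,\Delta G}=-\tfrac12\br{\Delta F\,\Delta G}.
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:der}
\partial_s\rho=\frac1\eta\sum_{y'}\Delta\omega\,\rho\rho',\qquad\nabla_x\rho=-\frac1\eta\sum_{y'}\Delta p\,\rho\rho' .
\end{equation}
It follows that
\begin{equation}\label{eq:grad}
\nabla_x\overline F=\overline{\nabla_xF}+\frac1{2\eta}\sum_{y,y'}\Delta F\,\Delta p\,\rho\rho' ,
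\end{equation}
and that for $H=m\zeta$, with any $\zeta\in C(\Y)$,
\begin{equation}\label{eq:D}
D:=\br{H\Delta\omega}=\int\big(\overline H(1,x)-\overline H(0,x)\big)d\mu\ \xrightarrow{\ \eta\to0\ }\ \int\zeta\,d(M_1-M_0).
\end{equation}
Finally, let $\eta z=\max_{\Y_\eta}(b-v_s)-(b-v_s)$. Since $\rho\le e^{-z}$ and $z^2e^{-z}\le1$,
\begin{equation}\label{eq:tie}
\br{|\Delta(b-v_s)|^2}\le2\eta\,\#\Y_\eta=o(1).
\end{equation}

\emph{Step 2: Proof of (i).} Let $t\ge1$ and $H=m\,e^{\lambda\Theta-t\omega}$, and put
\[
E=\tfrac12\br{\Delta H\,\Delta\log H},\quad S=\br{H|\Delta y|^2},\quad Q=\br{HR^2},\quad I=\int_0^1\!\!\int\overline H\,d\mu\,ds .
\]
These are finite and nonnegative. The logarithmic mean satisfies
\begin{equation}\label{eq:mean}
\frac{\max(H,H')}{1+|\Delta\log H|}\le\frac{\Delta H}{\Delta\log H}\le\frac{H+H'}2 .
\end{equation}
The upper bound and the Cauchy--Schwarz inequality give
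\begin{equation}\label{eq:CS}
\br{|\Delta H|\,|\Delta G|}\le\sqrt{2E}\,\br{H|\Delta G|^2}^{1/2}.
\end{equation}
By \eqref{eq:sym} we have $-E=\br{H\Delta\log H}$. Expanding $\log H$ and using \eqref{eq:sym} and \eqref{eq:CS}, we obtain
\begin{equation}\label{eq:start}
E+\lambda\br{H\Delta\Theta}=tD-\br{H\Delta\log m}\le tD+\tfrac14E+L^2S .
\end{equation}

We bound $\br{H\Delta\Theta}$ from below. For $\varepsilon\in(0,1)$ choose a Lipschitz function $\tilde f$ with $q:=\tilde f/f\in[1,1+\varepsilon]$. The vector field $\tilde f\,\overline{H\xi}$ has nonpositive flux through $\partial\X$, and $|\dv_x(\tilde fH\xi)|\le C_\varepsilon H$. So the divergence theorem and \eqref{eq:der} give
\[
\br{qH\,\xi\cdot\Delta p}\ge-C_\varepsilon I .
\]
Since $q$ depends only on $x$ and $\Delta(\gamma H)=\gamma'\Delta H+H\Delta\gamma$, \eqref{eq:sym} and \eqref{eq:CS} also give
\[
\big|\br{(q-1)H\Delta\Theta}\big|\le C\varepsilon\sqrt{ES},\qquad\big|\br{q\gamma HR}\big|\le C\sqrt{(E+S)Q} .
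\]
We multiply \eqref{eq:barrier} by $qH$ and use these three bounds. This yields
\begin{equation}\label{eq:gain}
\br{H\Delta\Theta}\ge S-C\varepsilon(E+S)-C_\varepsilon(Q+I).
\end{equation}

Next we bound $Q$. As $|\Delta\log H|\le Ct$, the lower bound in \eqref{eq:mean} gives $\br{H|\Delta\log H|^2}\le CtE$. Moreover, $t|\Delta\omega|\le|\Delta\log H|+C|\Delta y|$ and $R=\Delta(b-v_s)+s\Delta\omega$. With $H\le C$ and \eqref{eq:tie} we get
\[
Q\le\frac Ct(E+S)+o(1).
\]
Inserting this and \eqref{eq:gain} into \eqref{eq:start}, and recalling that $\lambda=1+L^2$, we find
\[
\tfrac34E+S\le tD+\Big(C\varepsilon+\frac{C_\varepsilon}t\Big)(E+S)+C_\varepsilon I+o(1).
\]
We fix $\varepsilon$ small and then $t_0$ large. For $t\ge t_0$ it follows that
\[
\tfrac12(E+S)\le tD+CI+o(1).
\]
On the other hand, the embedding $W^{1,1}(\X)\subset L^\kappa(\X)$, together with \eqref{eq:grad} and \eqref{eq:CS}, gives
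\[
\int_0^1\|\overline H(s,\cdot)\|_{L^\kappa}\,ds\le C\big(I+\sqrt{ES}\big).
\]
Combine the last two inequalities and let $\eta\to0$. The functions $\overline H$ converge boundedly a.e.\ to $H(x,T_s(x))\asymp e^{-t\omega_s(x)}$, so \eqref{eq:D} yields (i).

\emph{Step 3: Proof of (ii).} By \eqref{eq:grad},
\[
\dv\overline p=\overline{\dv_xp}+\frac1{2\eta}\sum_{y,y'}|\Delta p|^2\rho\rho' .
\]
Both $p$ and $\dv_xp$ are bounded. The divergence theorem and \eqref{eq:twist} therefore give $\br{|\Delta y|^2}\le C$.

Now let $\zeta=(\omega+\tau)^{-1}$ and $H=m\zeta$. We have $\Delta\zeta=-\zeta\zeta'\Delta\omega$ and $\Delta H=m\Delta\zeta+\zeta'\Delta m=m'\Delta\zeta+\zeta\Delta m$. We use the expression in which $\Delta m$ is multiplied by the smaller of $\zeta,\zeta'$, and get
\[
-\Delta H\,\Delta\omega\ge(\min m)\,\zeta\zeta'|\Delta\omega|^2-C\sqrt{\zeta\zeta'}\,|\Delta\omega|\,|\Delta y| .
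\]
By \eqref{eq:sym} and Young's inequality, $\br{\zeta\zeta'|\Delta\omega|^2}\le C+C|D|$. The logarithmic mean dominates the geometric mean, so $|\Delta\log\zeta|^2\le\zeta\zeta'|\Delta\omega|^2$. Then \eqref{eq:grad} gives
\[
\Big(\int_0^1\!\!\int_\X|\nabla_x\overline{\log\zeta}|\,dx\,ds\Big)^2\le C\br{|\Delta\log\zeta|^2}\br{|\Delta y|^2}\le C+C|D| .
\]
Apply the $L^1$ Poincar\'e inequality on $\X$ and let $\eta\to0$.
\end{proof}

\subsection{Uniqueness and stability}\label{sec:unique}

We use the two estimates in the manner of Moser's proof of the Harnack inequality~\cite{Mos61}. Iterating (i) shows that $\omega_s$ is close to $\min\omega$ on a set of definite measure. By symmetry it is close to $\max\omega$ on another such set. Estimate (ii) shows that both can happen only if $\omega$ is nearly constant.

\begin{proof}[Proof of \eqref{eq:stab}]
We keep the notation of Section~\ref{sec:energy}, now with $M_i=Z_i\nu_i$ for $i=0,1$. Note that $\min m\le Z_i\le\max m$. Let $\delta>0$ be any number with $\delta\ge W_1(\nu_0,\nu_1)$, and put $t_*=\delta^{-1/(n+2)}$. We show that the left side of \eqref{eq:stab} is at most $C(\log t_*)/t_*$ if $\delta$ is small. This suffices, because the left side is always bounded by $C$.

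Let $w=u_0-u_1$ and $A_s(t)=\int_\X e^{-t\omega_s}dx$. Comparing the maximizers of $b-v_0-s\omega$ for different $s$ shows that, a.e.,
\[
\omega_1\le\omega_s\le\omega_0\qquad\text{and}\qquad\omega_1\le w\le\omega_0 .
\]
In particular $A_0\le A_s\le A_1$ and $w\ge0$. Conjugacy gives $\omega\ge\min w$, so $\min w=0$. Since $w$ is Lipschitz and $\X$ is a Lipschitz domain,
\[
A_1(t)\ge\int_\X e^{-tw}dx\gtrsim t^{-n}\qquad\text{for }t\ge1 .
\]

\emph{Step 1: The yields.} Let $t_0\le t\le t_*$, and let $\zeta$ be as in Proposition~\ref{prop:energy}(i). Then $\int\zeta\,d\nu_i\asymp A_i(t)$. As $\zeta$ is $Ct$-Lipschitz,
\[
\Big|\int\zeta\,d(\nu_1-\nu_0)\Big|\le Ct\delta\le Ct^{-n-1}.
\]
Thus $A_1(t)\le CA_0(t)+Ct^{-n-1}$. After enlarging $t_0$ we can absorb the last term, and we obtain
\begin{equation}\label{eq:comp}
t^{-n}\lesssim A_1(t)\lesssim A_0(t).
\end{equation}
Write $M_1-M_0=(Z_1-Z_0)\nu_0+Z_1(\nu_1-\nu_0)$. Then Proposition~\ref{prop:energy}(i) and \eqref{eq:comp} give
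\begin{equation}\label{eq:rev}
C^{-1}A_0(\kappa t)^{1/\kappa}\le t(Z_1-Z_0)\int\zeta\,d\nu_0+CA_0(t).
\end{equation}
The left side is nonnegative, so the choice $t=t_*$ gives $Z_0-Z_1\le C/t_*$. Exchanging the two solutions, we conclude that $|Z_0-Z_1|\le C/t_*$.

\emph{Step 2: Iteration.} Now \eqref{eq:rev} becomes $A_0(t)\ge C^{-1}A_0(\kappa t)^{1/\kappa}$ for $t_0\le t\le t_*$. Let $j$ be the least integer with $\kappa^j\ge\log t_*$, and put $\tau=\kappa^j/t_*$. For small $\delta$ we have $t_0\le1/\tau\le t_*$. Iterating $j$ times, and using $\sum_{i\ge0}\kappa^{-i}=n$ and \eqref{eq:comp}, we get
\[
A_0(1/\tau)\ge C^{-n}A_0(t_*)^{\kappa^{-j}}\gtrsim t_*^{-n/\log t_*}=e^{-n}.
\]
Hence there is a constant $K$ with $|\{\omega_0\le K\tau\}|\gtrsim1$. The same bound holds for every $\omega_s$, because $\omega_s\le\omega_0$. Let $\Omega=\max\omega$. Exchanging the two solutions replaces $\omega$ by $\Omega-\omega$ and $T_s$ by $T_{1-s}$. Therefore
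\begin{equation}\label{eq:sets}
|\{\omega_s\le K\tau\}|\gtrsim1\quad\text{and}\quad|\{\omega_s\ge\Omega-K\tau\}|\gtrsim1\qquad\text{for all }s\in[0,1].
\end{equation}

\emph{Step 3: Conclusion.} Since $\tau\ge1/t_*\ge\sqrt\delta$,
\[
\left|\int\frac{d(M_1-M_0)}{\omega+\tau}\right|\le\frac{|Z_1-Z_0|}\tau+\frac{C\delta}{\tau^2}\le C .
\]
If $\Omega\ge2K\tau$, we restrict the integral in Proposition~\ref{prop:energy}(ii) to the two sets in \eqref{eq:sets}, and get $\log\frac{\Omega-K\tau+\tau}{K\tau+\tau}\le C$. So in every case
\[
\osc w\le\Omega\le C\tau\le C(\log t_*)/t_* .
\]
The formula defining $u_i$ extends it to a Lipschitz, locally semiconvex function near $\X$, with uniform constants. So the Laplacian of $w$ is a measure of total variation at most $C$ near $\X$. Mollifying and integrating by parts gives $\int_\X|\nabla w|^2\le C\max_\X|w|\le C\Omega$. Finally, $|T_0-T_1|\lesssim|\nabla w|$ by \eqref{eq:twist}.
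\end{proof}

\subsection{Regularity of the monotone map}\label{sec:reg}

A solution of \eqref{BP} is a classical Brenier map for a reweighted source. Unlike the minimizers of \eqref{KP}, it therefore inherits Caffarelli's theory.

\begin{proposition}[Smoothness]\label{prop:reg}
Let Assumption~\ref{asu} hold with G1, let $\Y$ be a convex body, and let $\nu=g\,dy$ with $g$ bounded above and below by positive constants. Then the solution $T$ of \eqref{BP} is locally H\"older continuous in the interior of $\X$. If $f,g,m$ are smooth, then $T$ is smooth in the interior. If moreover $\X$ and $\Y$ are smooth and uniformly convex, then $T$ is smooth up to the boundary.
\end{proposition}

\begin{proof}
We use the following facts from~\cite{Caf92,Caf96,Urb97}, see also~\cite[Chapter 12]{Vil09}. A Brenier map onto a convex body, between densities bounded above and below, is locally $C^{0,\beta}$ for some $\beta\in(0,1)$. It is locally $C^{j+1,\beta}$ if the densities are locally $C^{j,\beta}$. Both statements hold up to the boundary for smooth uniformly convex domains.

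The map $T$ is the Brenier map from $Z^{-1}m(x,T(x))f(x)$ to $g$. The first of these densities is bounded above and below, so $T\in C^{0,\beta}$. For smooth data, this density is $C^{j,\beta}$ whenever $T$ is. The claim follows by induction on $j$.
\end{proof}

By Example~\ref{ex:yield}, this also gives smooth optimal maps for \eqref{KP} with $m=e^{-k|x-y|^2}$ and cost $1-m$, for every $k>0$.

\subsection{Failure of uniqueness}\label{sec:fail}

The classical theorem holds for every absolutely continuous source. The next result determines the factors for which this remains true. For all other $C^2$ factors, the positivity of $f$ cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}[Uniqueness for all sources]\label{thm:class}
Let $\X,\Y$ be convex bodies, $b=x\cdot y$, and $m\in C^2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $m(x,y)=m_1(x)\,m_2(y)\,e^{k\,x\cdot y}$ for some $k\in\R$ and positive functions $m_1,m_2$.
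\item[(b)] The solution of \eqref{BP} is $\mu$-a.e.\ unique for all absolutely continuous $\mu$ and all $\nu$.
\item[(c)] The solution of \eqref{BP} is $\mu$-a.e.\ unique for all $\mu$ with a smooth nonnegative density and all $\nu$.
\end{enumerate}
\end{theorem}

If (a) fails, then mass passed along a small loop changes by a factor different from $1$. We place a chain of atoms on a spiral that winds infinitely often at both ends. The whole source can then be shifted by one step along the chain without changing what is delivered.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (a). We absorb $m_1$ and $m_2$ into $\mu$ and $\nu$. The case $k=0$ is classical. For $k>0$ and two solutions,
\[
Z_1\int e^{-kv_0}d\nu=\int e^{k(x\cdot T_1-v_0(T_1))}d\mu\le\int e^{ku_0}d\mu=Z_0\int e^{-kv_0}d\nu ,
\]
and for $k<0$ the inequality is reversed. By symmetry $Z_0=Z_1$, and equality forces $T_1=T_0$ $\mu$-a.e. So (a) implies (b), and (b) clearly implies (c). Assume from now on that (a) fails. Constants may depend on the choices made in the construction.

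\emph{Step 1: A spiral.} Let $\ell=\log m$. Suppose that $D^2_{xy}\ell=k(x,y)I$ everywhere. Then $\partial_{x_j}k=\partial_{x_i}\ell_{x_jy_i}=0$ for $i\ne j$ in the sense of distributions, and likewise in $y$. So $k$ is constant and (a) holds. Hence $B=D^2_{xy}\ell$ is not a multiple of $I$ at some interior point $(x_0,y_0)$.

A change of variables $x=x_0+U\tilde x$, $y=y_0+U^{-T}\tilde y$ preserves the class of convex gradients and replaces $B$ by $U^TBU^{-T}$. Every matrix that is not a multiple of $I$ is similar to a nonsymmetric one. So we may assume that $x_0=y_0=0$ and that $\ell_{x_2y_1}>\ell_{x_1y_2}$ there. By Green's theorem, the field $V(z)=\nabla_x\ell(z,z)$ has positive circulation on all small counterclockwise circles around $0$ in the $(z_1,z_2)$-plane.

Write $\hat t=\sqrt{1+t^2}$. For small $\varrho>0$ define
\[
y(t)=\varrho\,(2+\arctan t)\,(\cos\hat t,\sin\hat t,0,\dots,0),\qquad t\in\R .
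\]
Then $|\dot y|\asymp1$ and $|\ddot y|\lesssim1$. Comparing radii gives $|y(t)-y(t')|\ge\varrho\,|\arctan t-\arctan t'|$. As $|t|$ increases, both ends wind counterclockwise and approach circles in $C^1$. Hence
\begin{equation}\label{eq:J}
J(t):=\int_0^tV(y(r))\cdot\dot y(r)\,dr\ge|t|/C-C .
\end{equation}

\emph{Step 2: Two convex functions.} Choose $d\in(0,1)$ such that $\dot y(t)\cdot\dot y(t')\gtrsim1$ for $|t-t'|\le2d$. For small $\delta\in(0,d)$ and $i\in\mathbb Z$, define $t_i$ by $t_i+t_i^3/3=\delta i$. Then $t_{i+1}-t_i\asymp\delta\,\hat t_i^{-2}$. Put
\[
y_i=y(t_i),\qquad z_i=\tfrac12(y_i+y_{i+1}),\qquad\sigma_i=\int_0^{t_i}\hat t^{-4}dt .
\]
We claim that, for $\delta$ small and some $\varepsilon>0$,
\begin{equation}\label{eq:gap}
G_{ij}:=\tfrac12(y_j-y_i)\cdot(y_j-y_{i+1})\ge2\varepsilon|\sigma_j-\sigma_i|\qquad\text{for }j\ne i,i+1 .
\end{equation}
If $|t_j-t_i|\le d$, then
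\[
G_{ij}\gtrsim|t_j-t_i|\,|t_j-t_{i+1}|\gtrsim\delta\,\hat t_i^{-2}|t_j-t_i|\gtrsim\delta|\sigma_j-\sigma_i| .
\]
Otherwise, let $\mathcal I$ be the interval between $t_i$ and $t_j$. We have
\[
|y_j-y_i|\ge\varrho\int_{\mathcal I}\hat t^{-2}dt\gtrsim\max_{\mathcal I}\hat t^{-2}.
\]
For small $\delta$ this gives $|y_j-y_i|\ge2|y_{i+1}-y_i|$. Then $G_{ij}\ge\frac14|y_j-y_i|^2\gtrsim\int_{\mathcal I}\hat t^{-4}dt$, which proves \eqref{eq:gap}. We now fix $\delta$ and $\varepsilon$, and define
\[
u_\pm(x)=\sup_{j\in\mathbb Z}\big(x\cdot y_j-\tfrac12|y_j|^2\pm\varepsilon\sigma_j\big).
\]
At $x=z_i$, the $j$-th term minus the $i$-th term equals $-G_{ij}\pm\varepsilon(\sigma_j-\sigma_i)$, and $G_{i,i+1}=0$. By \eqref{eq:gap}, the supremum is attained at $j=i$ for $u_-$ and at $j=i+1$ for $u_+$, with a margin $\gtrsim\hat t_i^{-6}$ over all other terms. So there are radii $r_i\asymp\hat t_i^{-6}$ such that
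\[
\nabla u_-=y_i\quad\text{and}\quad\nabla u_+=y_{i+1}\qquad\text{on }B(z_i,r_i)\subset\X .
\]

\emph{Step 3: The source.} Let $\chi_i$ be the standard mollifier of mass $1$ on $B(z_i,r_i)$. Define $a_i>0$ by $a_0=1$ and
\begin{equation}\label{eq:bal}
a_i\int m(x,y_i)\chi_i(x)\,dx=a_{i-1}\int m(x,y_i)\chi_{i-1}(x)\,dx .
\end{equation}
Taylor expansion gives
\begin{align*}
\log\frac{a_i}{a_{i-1}}&=-V(y_i)\cdot(z_i-z_{i-1})+O(\hat t_i^{-4})\\
&=-\tfrac12\big(J(t_{i+1})-J(t_{i-1})\big)+O(\hat t_i^{-4}).
\end{align*}
The errors are summable, because $\hat t_i\asymp1+|i|^{1/3}$. So $\log a_i=-J(t_i)+O(1)$, and \eqref{eq:J} gives $\sum_ia_ir_i^{-N}<\infty$ for every $N$. Thus $\sum_ia_i\chi_i$ is smooth. Let $\mu$ be the probability measure with density proportional to it.

The two sides of \eqref{eq:bal} are, up to the common normalization, the masses that $\nabla u_-$ and $\nabla u_+$ deliver to $y_i$. Hence these two maps solve \eqref{BP} for the same target, and they differ $\mu$-a.e. So (c) fails.
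\end{proof}

\begin{remark}[H\"older factors]
The Lipschitz condition on $m$ in Theorem~\ref{thm:main} cannot be weakened to a H\"older condition. Let $\mu=\nu$ be uniform on $[0,1]^n$, let $\phi(r)=\varepsilon e^{-1/(r(1-r))}$ with $\varepsilon$ small, and put
\[
m(x,y)=1+\frac{\phi'(x_1)}{\phi(x_1)}\min\{(y_1-x_1)_+,\phi(x_1)\},
\]
with $m=1$ for $x_1\in\{0,1\}$. The minimum is Lipschitz and at most $\phi$, while $\phi'/\phi$ and its derivative blow up only polynomially at $0$ and $1$. So $m\in C^{0,\beta}$ for every $\beta<1$. Both $T(x)=x$ and $T(x)=x+\phi(x_1)e_1$ are convex gradients that map the cube onto itself and satisfy $\det DT=m(x,T)$. Hence both solve \eqref{BP} with $Z=1$.
\end{remark}

\section{Relation to existing results}\label{sec:lit}

We compare Theorem~\ref{thm:main} with work on optimal transport, on Monge--Amp\`ere type equations, and on optics with losses.

\subsection{Relation to variational transport problems}

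For $m\equiv1$, uniqueness follows from duality~\cite{Bre91,GM96} or from an exact balance of mass on the set where one potential exceeds the other~\cite{McC95}. These arguments apply to every absolutely continuous source. By Theorem~\ref{thm:class}, no argument of this generality exists for other factors than the Gaussian ones.

Quantitative stability for $m\equiv1$ is known with better, dimension-free exponents for the potentials in $L^2$, see for example~\cite{DM23,KLM25}. Those proofs use the strong concavity of the Kantorovich functional. We know of no such functional for \eqref{BP}, whose linearization is in general not symmetric. The entropic smoothing in Section~\ref{sec:energy}, which turns derivatives into covariances, is taken from~\cite{Del22,KLM25}. The non-conservative literature~\cite{KMP25,ASR26} treats the linear program \eqref{KP} and its entropic regularization. It meets \eqref{BP} in the situation of Example~\ref{ex:yield}.

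\subsection{Relation to Monge--Amp\`ere type equations}

For smooth data on uniformly convex domains, second boundary value problems with an unknown constant, like \eqref{eq:MA}, describe translating solutions of parabolic flows~\cite{Sch02}. Uniqueness among smooth solutions follows from the strong maximum principle and Hopf's lemma. In Theorem~\ref{thm:main} the target may be singular or have disconnected support, and the solutions need not be $C^1$.

Generated Jacobian equations~\cite{Tru14} extend optimal transport in another direction. Their usual second boundary value problem conserves mass and changes the notion of convexity. Its uniqueness is studied in~\cite{Ran20,AT21}. Problem \eqref{BP} keeps the notion of convexity and changes the mass.

\subsection{Relation to optics with loss of energy}

Guti\'errez and Mawi~\cite{GM13}, and Sui and Jiang~\cite{SJ26}, construct far-field refractors with Fresnel losses for which the delivered measure dominates the prescribed one. The free yield of~\cite{KMP25} turns such an inequality into an equation. Example~\ref{ex:mirror} shows that this equation is well posed for reflectors. Refractor costs that violate G2 are not covered by our uniqueness theorem.

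\appendix
\section{Proof of Lemma~\ref{lem:barrier} for Ma--Trudinger--Wang costs}\label{app}

We replace the straight segments used under G1 by $b$-segments. The differential inequality \eqref{eq:ode} below is a standard consequence of G2, see~\cite[Chapter 12]{Vil09}.

\emph{Step 1: A uniformly $b$-convex function.} We construct a Lipschitz function $\Phi$ on $\Y$, a map $a:\Y\to\X$ and a constant $c_1>0$ such that
\begin{equation}\label{eq:Phi}
b(a(y),y')-b(a(y),y)\le\Delta\Phi-c_1|\Delta y|^2 .
\end{equation}
Fix an interior point $x_*$ of $\X$ and use $r=\nabla_xb(x_*,y)$ as a coordinate on $\Y$. It ranges over a convex body. The function $B(z,r)=b(x_*+z,y(r))-b(x_*,y(r))$ equals $z\cdot r+O(|z|^2)$, and this holds in $C^2$ with respect to $r$. For small $\varepsilon>0$, the inverse function theorem gives $z(r)=O(\varepsilon)$ with $\nabla_rB(z(r),r)=\varepsilon r$. The function $r'\mapsto\frac\varepsilon2|r'|^2-B(z(r),r')$ has a critical point at $r$, and its Hessian is at least $\frac\varepsilon2I$. By \eqref{eq:twist}, inequality \eqref{eq:Phi} holds with $\Phi=b(x_*,\cdot)+\frac\varepsilon2|r|^2$ and $a=x_*+z(r)$.

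\emph{Step 2: The vector field.} Given $x$ and $y$, define $x_\tau\in\X$ for $\tau\in[0,1]$ by
\[
\nabla_yb(x_\tau,y)=(1-\tau)\nabla_yb(x,y)+\tau\nabla_yb(a(y),y).
\]
The initial velocity $\dot x_0$ is bounded and Lipschitz in $x$, uniformly in $y$. It satisfies $\dot x_0\cdot\mathbf n\le0$ a.e.\ on $\partial\X$, because the curve stays in $\X$.

Let $h(\tau)=b(x_\tau,y')-b(x_\tau,y)$. With $p$ evaluated at $x_\tau$, we have $\dot h=\dot x_\tau\cdot\Delta p$ and $\ddot h=F(p')-F(p)$, where
\[
F(\tilde p)=\mathsf A(x_\tau,\tilde p)\dot x_\tau\cdot\dot x_\tau+\tilde p\cdot\ddot x_\tau .
\]
Since $\nabla_yb(x_\tau,y)$ is affine in $\tau$, we have $\nabla F(p)=0$. Splitting $\theta$ into components parallel and orthogonal to $e$, we get from G2 that $\mathfrak S(e,\theta)\ge-C|e||\theta||e\cdot\theta|$ for all $e,\theta$. Taylor's formula on the segment $[p,p']$ therefore gives
\begin{equation}\label{eq:ode}
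\ddot h\ge-k|\dot h|,\qquad k:=C|\Delta y| .
\end{equation}
Put $\vartheta=e^k$ if $\dot h(0)\ge0$, and $\vartheta=e^{-k}$ otherwise. By Gronwall's inequality, $\dot h\ge\dot h(0)/\vartheta$ on $[0,1]$. Let $J=\Delta(\Phi-v)$. Since $h(0)=R+\Delta v$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:h}
\dot h(0)\le\vartheta\big(h(1)-h(0)\big)\le\vartheta\big(J-R-c_1|\Delta y|^2\big).
\end{equation}

\emph{Step 3: Exponentiation.} We have $\vartheta\gtrsim1$ and $|\vartheta-1|\le C|\Delta y|$. For $N>0$, Young's inequality $\vartheta z\le e^z+\vartheta\log\vartheta-\vartheta$ with $z=NJ$ gives
\[
\vartheta J\le\frac{e^{NJ}-1}N+\frac{(\vartheta-1)^2}N .
\]
Also $-\vartheta R\le-R+C|\Delta y||R|$. We insert both bounds into \eqref{eq:h} and fix $N$ large. For some $c_2>0$ we obtain
\[
\dot x_0\cdot\Delta p\le\frac{e^{NJ}-1}N-R+CR^2-c_2|\Delta y|^2 .
\]
Define
\[
\gamma=c_2^{-1}e^{N(\Phi-v-\min(\Phi-v))},\qquad\Theta=\gamma/N,\qquad\xi=\gamma\,\dot x_0 .
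\]
Then $c_2\gamma\ge1$ and $\Delta\Theta=\gamma(e^{NJ}-1)/N$. Multiplying the last inequality by $\gamma(y)$ gives \eqref{eq:barrier}. The bounds on $\Theta,\gamma,\xi$ hold because $\Phi-v$ is $C$-Lipschitz.\qed

\begin{thebibliography}{MTW05}

\bibitem[ASR26]{ASR26} A.~Acharya, Y.~Sun, R.~Raymond, et al. Non-conservative Sinkhorn: optimal transport with dissipation. arXiv:2612.40052.

\bibitem[AT21]{AT21} G.~Awanou and G.~Tsogtgerel. On uniqueness of weak solutions to the second boundary value problem for generated prescribed Jacobian equations. arXiv:2110.03084.

\bibitem[Bre91]{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Caf92]{Caf92} L.~A. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.}, 5:99--104, 1992.

\bibitem[Caf96]{Caf96} L.~A. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.}, 144:453--496, 1996.

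\bibitem[Del22]{Del22} A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \emph{AISTATS}, 2022.

\bibitem[DM23]{DM23} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem[GM96]{GM96} W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.

\bibitem[GM13]{GM13} C.~E. Guti\'errez and H.~Mawi. The refractor problem with loss of energy. \emph{Nonlinear Anal.}, 82:12--46, 2013.

\bibitem[KLM25]{KLM25} J.~Kitagawa, C.~Letrouit, and Q.~M\'erigot. Stability of optimal transport maps on Riemannian manifolds. arXiv:2504.05412.

\bibitem[KMP25]{KMP25} G.~Kov\'a\v{c}ov\'a, G.~Menz, and N.~Patel. Non-conservative optimal transport. arXiv:2510.03332.

\bibitem[Loe09]{Loe09} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 202:241--283, 2009.

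\bibitem[McC95]{McC95} R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.

\bibitem[Mos61]{Mos61} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14:577--591, 1961.

\bibitem[MTW05]{MTW05} X.-N. Ma, N.~S. Trudinger, and X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.}, 177:151--183, 2005.

\bibitem[Ran20]{Ran20} C.~Rankin. Distinct solutions to generated Jacobian equations cannot intersect. \emph{Bull. Aust. Math. Soc.}, 102:462--470, 2020.

\bibitem[Sch02]{Sch02} O.~C. Schn\"urer. Translating solutions to the second boundary value problem for curvature flows. \emph{Manuscripta Math.}, 108:319--347, 2002.

\bibitem[SJ26]{SJ26} H.~Sui and F.~Jiang. Far field refraction problem with loss of energy in negative refractive index material. arXiv:2603.11092.

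\bibitem[Tru14]{Tru14} N.~S. Trudinger. On the local theory of prescribed Jacobian equations. \emph{Discrete Contin. Dyn. Syst.}, 34:1663--1681, 2014.

\bibitem[Urb97]{Urb97} J.~Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.}, 487:115--124, 1997.

\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wan04]{Wan04} X.-J. Wang. On the design of a reflector antenna II. \emph{Calc. Var. Partial Differential Equations}, 20:329--341, 2004.

\end{thebibliography}

\end{document}
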